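# One Greedy-Type Procedure Is Sample Optimal for Every Gap Profile in Normal Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranking-and-selection procedure is called sample optimal if a budget linear in the number of alternatives, $k$, keeps its probability of correct selection (PCS) away from zero. This notion ignores constants, and it is suitable only when few alternatives are close to the best. We study the smallest budget for an arbitrary *gap profile*, that is, any list of lower bounds on the ordered gaps to the best mean. Suppose that observations are independent and normal with a known common variance. Let $H$ be the sum of the inverse squared standardized gaps, and let $\mathrm{Ent}$ be their gap entropy. For $\alpha\le 1/8$, the smallest budget guaranteeing $\mathrm{PCS}\ge1-\alpha$ for all means that obey the profile is within absolute constant factors of $k+H(\log(1/\alpha)+\mathrm{Ent})$. It equals $(2+o(1))H(\log(1/\alpha)+\mathrm{Ent})$ when $\alpha\to0$, the largest single contribution to $H$ is negligible, and the term $k$ is negligible. One procedure attains both bounds without knowing the profile. It is the greedy procedure with a bonus that depends on $\alpha$ and on the rank of each alternative's sample size. We also determine the cost of not specifying $\alpha$. Serving all error levels $\exp(-2^j)$, $2\le j\le J$, at once multiplies the budget by a factor of order $\min\{J,\log k\}$ in the worst case over profiles.

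## 1. Introduction

Ranking and selection (R&S) uses noisy observations to find the alternative with the largest mean among $k$ alternatives. In the fixed-precision formulation, which goes back to Bechhofer (1954), a procedure must deliver a stated probability of correct selection (PCS). In the fixed-budget formulation, it must stop after $B$ observations. Both formulations are also studied under the name of best-arm identification.

When $k$ is large, the main concern is how the budget grows with $k$. Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022, Hong et al. 2022) need only $O(k)$ observations, and are therefore called sample optimal. Li et al. (2023) found that the same is true of the greedy procedure, which always samples the alternative with the largest running average. Their proof treats the best alternative as a boundary and adds up the times that the other alternatives take to cross it.

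These PCS results assume that the best mean exceeds all others by a fixed amount, which often fails in large problems. Without that assumption, the right budget need not be linear in $k$. Even with it, the order $O(k)$ does not tell us whether a procedure wastes most of its observations. We therefore ask what the smallest possible budget is for a given list of gaps, and whether one simple procedure can attain it without being told the gaps.

The literature points in two directions. For fixed budgets, the guarantees of successive rejects (Audibert et al. 2010) and sequential halving (Karnin et al. 2013) lose a factor $\log k$. Carpentier and Locatelli (2016) proved that, for large budgets, every procedure loses this factor in its error exponent on some configuration. For fixed precision, Chen and Li (2016) conjectured that the optimal expected sample size has order
$$K=H\big(\log(1/\alpha)+\mathrm{Ent}\big).$$
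Here $\alpha$ is the error level, $H$ is the sum of the inverse squared standardized gaps, and $\mathrm{Ent}$ measures how $H$ is spread over scales. After the progress of Chen et al. (2017), the conjecture was proved by Aronow et al. (2026) and Yao et al. (2026). Their bounds hold up to constant factors, and a procedure that does not know the gaps pays an additional iterated-logarithm term.

In this paper we show that $K$ also governs the fixed-budget problem, and we identify the leading constant. The procedure is a small change to the greedy procedure. Let $n_i$ be the current sample size of alternative $i$, and let $R_i$ be the number of alternatives with at least $n_i$ observations. The procedure samples the alternative that maximizes
$$\bar X_i(n_i)+\frac{\sigma}{\sqrt{n_i}}\left(2+\sqrt{2\log\frac{B}{\alpha\, n_iR_i}}\right).$$
We call it the rank-adjusted greedy (RG) procedure.

Our contributions, for normal observations with a known common variance and $\alpha\le1/8$, are as follows.

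- For every gap profile, the smallest budget that guarantees $\mathrm{PCS}\ge1-\alpha$ has order $k+K$. It is $(2+o(1))K$ when $\alpha\to0$, the largest single contribution to $H$ is $o(H)$, and $k=o(K)$. The RG procedure attains both bounds without knowing the profile.
- A sequence of profiles admits a sample-optimal and consistent procedure if and only if $H(1+\mathrm{Ent})=O(k)$. One procedure works for all such sequences.
- We determine, up to constants, the extra budget needed when $\alpha$ is not given. For error levels between a constant and $\alpha$, the worst-case factor is $\min\{\log k,\log\log(1/\alpha)\}$. The full factor $\log k$ is therefore needed only when $\log(1/\alpha)$ is as large as a power of $k$.
- With a different final selection rule, the same sampling rule gives good-selection guarantees for every tolerance at once, however many alternatives are good.

The results have some limitations. The procedure needs $\sigma$. The benchmark is a procedure that knows the profile and must succeed whenever the gaps are at least as large as the profile states. We do not compare with procedures tailored to one exact list of means. The lower-order terms are not optimized, and we report no numerical experiments.

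We add three remarks on related ideas. First, the RG index is an upper confidence bound. It resembles the MOSS index of Audibert and Bubeck (2009), with $k$ replaced by a rank. Lattimore (2018) lets the confidence level depend on the other alternatives' sample sizes in order to reduce cumulative regret. Selecting the most sampled alternative follows Jamieson et al. (2014). Li et al. (2025) apply boundary crossing to bonuses that depend only on an alternative's own sample size, and obtain linear budgets for certain polynomially shrinking gaps.

Second, dividing the error probability among scales in proportion to their costs is the idea behind gap entropy (Chen and Li 2016). Our lower bound has its roots in Farrell (1964) and Chen et al. (2017). For a fixed $\alpha$, truncating the procedures of Aronow et al. (2026) or Yao et al. (2026) and applying Markov's inequality gives the right order apart from their additional term. That argument gives neither uniformity in $\alpha$ nor the constant. For a single tolerance, where the entropy plays no role, the upper bound with constant 2 corresponds to a result of Hassidim et al. (2020).

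Third, the construction in Section 5 is in the spirit of Balagopalan et al. (2026), who convert fixed-precision procedures into fixed-budget ones at a logarithmic cost. Its lower bound uses the configurations of Carpentier and Locatelli (2016).

Section 2 formulates the problem and the procedure. Section 3 extends the boundary-crossing perspective to indices that depend on ranks. Section 4 gives the optimal budget, and Section 5 removes the input $\alpha$. Section 6 concludes. The longer proofs are in the e-companion.

## 2. Problem Statement

There are $k\ge2$ alternatives. Alternative $i$ produces independent and identically distributed observations with mean $\mu_i$, independently of the other alternatives. Let $\bar X_i(n)$ be the average of its first $n$ observations. Unless stated otherwise, the observations are normal with known variance $\sigma^2$. Our upper bounds use only the $\sigma$-sub-Gaussian condition $\mathrm Ee^{\lambda(X_i-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. They therefore also cover unequal normal variances bounded by $\sigma^2$.

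Throughout, $0<\alpha\le1/8$ and $\ell=\log(1/\alpha)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter. In all proofs we rescale so that $\sigma=1$.

### 2.1. Gap Profiles and the Optimal Budget

A *gap profile* is a list $\Delta=(\Delta_2,\dots,\Delta_k)$ with $0<\Delta_2\le\dots\le\Delta_k$. Write $\mu_{(1)}\ge\dots\ge\mu_{(k)}$ for the ordered means, and let
$$\Omega(\Delta)=\{\mu\in\mathbb R^k:\ \mu_{(1)}-\mu_{(i)}\ge\Delta_i\ \text{ for } i=2,\dots,k\}.$$
The classical indifference-zone assumption is the case in which all $\Delta_i$ are equal.

**Definition 1.** The optimal budget $B^*(\Delta,\alpha)$ is the smallest $B$ for which some procedure using at most $B$ observations has $\mathrm{PCS}\ge1-\alpha$ for every $\mu\in\Omega(\Delta)$. The procedure may be sequential and randomized, and it may depend on $\Delta$, $\alpha$ and $\sigma$.

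Let $h_i=\sigma^2/\Delta_i^2$, and call $r(i)=\lfloor\log_4h_i\rfloor$ the scale of gap $i$. Define
$$h=\max_{i\ge2}h_i,\qquad H=\sum_{i\ge2}h_i,\qquad p_r=\frac1H\sum_{i:\,r(i)=r}h_i,\qquad \mathrm{Ent}=\sum_rp_r\log\frac1{p_r},$$
and set $K=H(\ell+\mathrm{Ent})$. We often use Gibbs' inequality in the form
$$H\cdot\mathrm{Ent}\le\sum_ih_i\log\frac1{q_{r(i)}}\qquad\text{whenever } q_r\ge0 \text{ and } \sum_rq_r\le1.\tag{2.1}$$
Equality holds for $q=p$.

### 2.2. The Rank-Adjusted Greedy Procedure

**Procedure 1 (RG procedure).**

*Input:* the alternatives, a budget $B\ge k$, an error level $\alpha$, and $\sigma$.

1. Take one observation from each alternative, and set $n_i=1$ for all $i$.
2. While $\sum_in_i<B$, compute $R_i=\#\{j:n_j\ge n_i\}$ and
$$U_i=\bar X_i(n_i)+\frac{\sigma}{\sqrt{n_i}}\left(2+\sqrt{2\log\frac{B}{\alpha\,n_iR_i}}\right).$$
Take one observation from an alternative with the largest $U_i$, and update its sample size.
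3. Select an alternative with the largest $n_i$.

Since $n_iR_i\le B$, the logarithm is always at least $\ell$. Ties may be broken arbitrarily. We call $U_i$ the index and $U_i-\bar X_i(n_i)$ the bonus.

## 3. The Boundary-Crossing Perspective with Ranks

Under the greedy procedure, the times at which different alternatives cross a fixed boundary are independent. Under the RG procedure they are not, because the ranks tie the indices together. We handle this by bounding the *number* of inferior alternatives that reach each sample size.

The following setting covers both correct and good selection. Let alternative 1 be a best alternative, and fix:

- a set $\mathcal G$ of $g<k$ alternatives that contains alternative 1;
- a boundary $b=\mu_1-\xi$ with $\xi\ge0$;
- numbers $\Delta_i>0$ with $\mu_i\le b-\Delta_i$ for $i\notin\mathcal G$, with $h_i$ and $r(i)$ defined from them as above;
- a probability vector $(p_r)$ with $p_{r(i)}>0$ for $i\notin\mathcal G$, and a number $0<\eta\le1/20$.

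For correct selection, $\mathcal G=\{1\}$ and $\xi=0$. For $i\notin\mathcal G$ and $n\ge1$, define
$$d_i=h_i\left[(2+24\eta)\Big(\ell+\log\frac1{p_{r(i)}}\Big)+\frac{12}\eta\right],\qquad Q(n)=\frac{\eta B}{n^2}\sum_{r:\,4^r\le n}p_r4^r.$$
Because $\sum_{n\ge a}n^{-2}\le2/a$ for every $a>0$, we have $\sum_nQ(n)\le2\eta B$.

### 3.1. A Simplified Case

Suppose first that the best alternative is observed without noise. Then $U_1\ge b$ at every step, so only alternatives with index at least $b$ are sampled. The next lemma describes what this implies. Let
$$Z_i=\#\{n\ge1:\bar X_i(n)\ge\mu_i+\eta\Delta_i\}.$$
Set $M(1)=k-g$ and, for $n\ge1$,
$$M(n+1)=\#\{i\notin\mathcal G:n<d_i\}+\#\{i\notin\mathcal G:\bar X_i(n)\ge\mu_i+\eta\Delta_i\}+Q(n).$$

**Lemma 1.** *Suppose that every alternative sampled so far in Step 2 had index at least $b$ when it was sampled. Then, for every $n$, at most $M(n)$ alternatives outside $\mathcal G$ have sample size at least $n$. Moreover, $n_i\le1+d_i+Z_i+2\eta B$ for every $i\notin\mathcal G$.*

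*Proof.* We claim that when $i\notin\mathcal G$ is sampled at size $n$, at least one of the following holds:
$$\text{(i) } n<d_i;\qquad\text{(ii) }\bar X_i(n)\ge\mu_i+\eta\Delta_i;\qquad\text{(iii) }R_i\le Q(n).$$
Suppose that (i) and (iii) fail. Put $x=n/h_i$, $r=r(i)$ and $a=\ell+\log(1/p_r)$. Since $n\ge4^r>h_i/4$, we have $B/(nR_i)\le4x/(\eta p_r)$.

We use three elementary inequalities:
$$(2+\sqrt y)^2\le(1+\eta)y+4+\frac4\eta,\qquad \log\frac{4x}\eta\le\eta x+\log\frac4{\eta^2},\qquad \log\frac4{\eta^2}\le\frac{0.6}\eta.$$
They show that the squared bonus is at most
$$\frac{\Delta_i^2}x\left[2(1+\eta)a+2\eta(1+\eta)x+\frac6\eta\right].$$
Since $x\ge(2+24\eta)a+12/\eta$, we have $(1-5\eta)x\ge2(1+\eta)a+6/\eta$. The bracket is therefore at most $(1-\eta)^2x$, and the bonus is at most $(1-\eta)\Delta_i$. Now $U_i\ge b\ge\mu_i+\Delta_i$ gives (ii), which proves the claim.

The $j$th alternative to be sampled at size $n$ has rank at least $j$ at that moment. Hence case (iii) occurs at most $Q(n)$ times at size $n$. Both conclusions follow by counting the three cases. ∎

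In particular, the total sample size outside $\mathcal G$ is at most
$$T:=\sum_nM(n)\le k-g+\sum_{i\notin\mathcal G}(d_i+Z_i)+2\eta B.\tag{3.1}$$

### 3.2. The General Case

When the best alternative is noisy, we must show that its index stays above $b$. We need two facts about running averages, proved in EC.1.1.

**Lemma 2.** *Let $\bar Y(n)$ be the running average of independent, centered, 1-sub-Gaussian variables.*

*(a) For $t,x>0$, $\Pr\{\bar Y(n)\ge x\text{ for some }n\ge t\}\le e^{-tx^2/2}$.*

*(b) For $N\ge1$ and $u\ge2$, $\Pr\{\sqrt n\,\bar Y(n)\ge2+u\text{ for some }N\le n<2N\}\le e^{-u^2/2}/16$.*

The function $M$ does not depend on the observations of the best alternative. It also bounds the rank of the best alternative up to and including the first step at which $U_1<b$. We may therefore condition on $M$ and apply Lemma 2(b). This gives the next proposition, proved in EC.1.2. Let
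$$V=\frac8{\eta^2}\Big(\sum_{i\notin\mathcal G}h_i+\ell\max_{i\notin\mathcal G}h_i\Big),\qquad \bar T=k-g+\sum_{i\notin\mathcal G}d_i+V+2\eta B.$$

**Proposition 1.** *Suppose that $\bar T\le B$, and that either $g=1$ or $B\xi^2\ge2g$. With probability at least $1-3\alpha/4$, we have $U_1\ge b$ at every step, and the final sample sizes satisfy*
$$\sum_{i\notin\mathcal G}n_i\le\bar T,\qquad n_i\le1+d_i+V+2\eta B\quad\text{for all }i\notin\mathcal G.$$

## 4. Sample Optimality of the RG Procedure

### 4.1. A Sufficient Budget

**Theorem 1.** *Suppose that the observations are $\sigma$-sub-Gaussian, $\mu\in\Omega(\Delta)$ and $\alpha\le1/8$. The RG procedure has $\mathrm{PCS}\ge1-\alpha$ if, for some $\varepsilon\in(0,1]$,*
$$B\ge(1+\varepsilon)(k+2K)+C\varepsilon^{-2}(H+h\ell).$$

*Proof.* Label the alternatives in decreasing order of their means. Apply Proposition 1 with $\mathcal G=\{1\}$, $\xi=0$, $\eta=\varepsilon/20$, and the vector $p$ of the profile. Then
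$$\sum_id_i=(2+24\eta)K+12H/\eta.$$
Also $h_i\log(1/p_{r(i)})\le Hp_{r(i)}\log(1/p_{r(i)})\le H$, so $\max_id_i\le C(H+h\ell)/\eta$. Since $(1+12\eta)/(1-4\eta)\le1+\varepsilon$, the assumed budget satisfies
$$(1-4\eta)B>k+\sum_id_i+\max_id_i+2V.$$
In particular, $\bar T\le B$. On the event of Proposition 1,
$$n_1\ge B-\bar T>1+\max_id_i+V+2\eta B\ge\max_{i\ge2}n_i,$$
so alternative 1 is selected. ∎

The procedure depends on neither $\Delta$ nor $\varepsilon$. In particular, Theorem 1 applies with the true gaps of any configuration that has a unique best.

### 4.2. Tightness of the Budget

Knowing the profile cannot improve the order of the budget or, in the large-scale limit below, its leading constant.

**Theorem 2.** *Suppose that the observations are normal with variance $\sigma^2$. For every profile, every $\alpha\le1/8$ and every $\varepsilon\in(0,1]$,*
$$B^*(\Delta,\alpha)\ge\max\{3k/8,\ h\ell,\ H\ell/4\}\tag{4.1}$$
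*and*
$$B^*(\Delta,\alpha)\ge2(1-2\alpha-\varepsilon)K-C_\varepsilon(H+h\ell).\tag{4.2}$$

The proof is in EC.1.3, and its idea is as follows. We draw most of the gaps independently from a slightly thinned copy of the profile. The other alternatives then reveal nothing about any one such gap, so the procedure acts as a single sequential test. A test that quickly dismisses gaps of scale $r$ also dismisses the best alternative at that scale with some probability $q_r$. These probabilities sum to $O(\alpha)$, and dismissing gap $i$ takes about $2h_i\log(1/q_{r(i)})$ observations. Inequality (2.1) then gives a total of about $2K$.

**Corollary 1.** *Suppose that the observations are normal with variance $\sigma^2$ and $\alpha\le1/8$.*

*(a) For every profile, $c(k+K)\le B^*(\Delta,\alpha)\le C(k+K)$. The RG procedure has $\mathrm{PCS}\ge1-\alpha$ on $\Omega(\Delta)$ whenever $B\ge CB^*(\Delta,\alpha)$.*

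*(b) Along any sequence of problems with $\alpha\to0$, $h/H\to0$ and $k/K\to0$,*
$$B^*(\Delta,\alpha)=(2+o(1))\,H\big(\log(1/\alpha)+\mathrm{Ent}\big).$$
*The RG procedure has $\mathrm{PCS}\ge1-\alpha$ on $\Omega(\Delta)$ with a budget of $(1+o(1))B^*(\Delta,\alpha)$.*

*Proof.* Take $\varepsilon=1/4$ in (4.2), and bound $H+h\ell$ by (4.1). This gives $B^*\ge K-CB^*$, hence $B^*\ge cK$. Part (a) follows from this, (4.1) and Theorem 1.

In part (b), $H+h\ell\le(1/\ell+h/H)K=o(K)$. Apply both theorems with a fixed $\varepsilon$, and then let $\varepsilon\to0$. ∎

### 4.3. Insights behind the Sample Optimality

Consider sample sizes near $n$. If $R$ alternatives reach that size, they use a fraction of about $nR/B$ of the budget there. The RG bonus allows the best alternative to be lost near size $n$ with probability of order $\alpha nR/B$. The procedure thus spends its error probability in proportion to its sampling budget, which is the choice that minimizes the right side of (2.1). The ranks find this proportion without any estimate of the gaps.

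For an example, take $\Delta_i=\sigma((i-1)/k)^\beta$, a family considered by Jamieson et al. (2013). If $\beta\ne1/2$, the weights $p_r$ decay geometrically from one end and $\mathrm{Ent}$ is bounded. The optimal budget then has order $k\ell$ for $\beta<1/2$ and $k^{2\beta}\ell$ for $\beta>1/2$. If $\beta=1/2$, about $\log_4k$ scales contribute equally to $H$. As $k\to\infty$ and $\alpha\to0$,
$$B^*=(2+o(1))\,k\log k\,\big(\log(1/\alpha)+\log\log k\big).$$
When $\alpha$ tends to zero slowly enough, the entropy term is the dominant one.

### 4.4. From Correct Selection to Good Selection

We now allow arbitrary means, including ties. For $\delta>0$, call alternative $i$ *good* if $\mu_i>\mu_1-\delta$. The probability of good selection (PGS) is the probability of selecting such an alternative. The expected opportunity cost (EOC) is the expected difference between $\mu_1$ and the selected mean.

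Define $H_\delta$, $\mathrm{Ent}_\delta$ and $K_\delta$ as in Section 2.1, using the $k$ numbers $\sigma^2/\max\{\mu_1-\mu_i,\delta\}^2$ in place of the $h_i$.

Many good alternatives may share the budget, so we replace Step 3 of Procedure 1 by the following rule.

*Step 3′.* Let $n^*$ be the largest integer $n\ge0$ with $\sum_i\min\{n_i,n\}\le B/2$. Select alternative $i$ with probability proportional to $(n_i-n^*)^+$.

**Theorem 3.** *Suppose that the observations are $\sigma$-sub-Gaussian, and run the RG procedure with Step 3′.*

*(a) Let $\alpha\le1/8$. For every $\delta>0$ such that $B\ge C(k+K_\delta)$, the PGS is at least $1-\alpha$. In particular, $B\ge Ck(1+\sigma^2\ell/\delta^2)$ suffices for all means.*

*(b) If $\alpha=1/8$ and $B\ge2k$, then $\mathrm{EOC}\le C\sigma\sqrt{k/B}$ for all means.*

The proof is in EC.1.4. The two worst-case orders are classical. The theorem shows that the sampling rule of Corollary 1 attains them too, and improves on the first for easier configurations, without being given $\delta$. We do not claim that $K_\delta$ is necessary for each configuration.

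## 5. Removing the Error Level from the Input

The RG procedure takes $\alpha$ as an input. A user with a fixed budget may prefer a procedure that reaches whatever error level the problem permits. This section determines what that costs.

By Corollary 1(a), doubling $\ell$ changes $B^*$ by at most a constant factor. We therefore consider the levels $\alpha_j=\exp(-2^j)$, $j\ge2$.

**Definition 2.** Let $1\le w_2\le w_3\le\dots\le\infty$. A procedure whose inputs are only $k$, $B$ and $\sigma$ has *overhead* $(w_j)$ if, for every profile $\Delta$ and every $j$,
$$B\ge w_jB^*(\Delta,\alpha_j)\quad\Longrightarrow\quad\mathrm{PCS}\ge1-\alpha_j\ \text{ on }\Omega(\Delta).$$

### 5.1. The Procedure Design

Fix a sequence $(w_j)$ as above with $\sum_j1/w_j\le1$.

**Procedure 2 (RG$^+$ procedure).**

1. Let $B_j=\lfloor B/(4w_j)\rfloor$. For each $j$ with $B_j\ge k$, run the RG procedure with budget $2B_j$ and error level $\alpha_j/2$. Call its selection candidate $j$.
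2. Make the candidate with the largest $j$ the incumbent. Go through the remaining $j$ in decreasing order. Take $B_j$ new observations from both the incumbent and candidate $j$, and keep the one with the larger average.
3. Select the final incumbent. If there was no run, select arbitrarily.

The procedure uses at most $\sum_j4B_j\le B$ observations.

### 5.2. The Necessary and Sufficient Overhead

**Theorem 4.** *Suppose that the observations are normal with variance $\sigma^2$.*

*(a) If $\sum_j1/w_j\le1$, the RG$^+$ procedure has overhead $(Cw_j)$ for every $k$. Conversely, if overhead $(w_j)$ is attainable for every $k$, then $\sum_j1/w_j\le C$.*

*(b) Fix $k\ge2$ and $2\le J\le\infty$. Consider overheads equal to a constant $w$ for $j\le J$ and infinite for $j>J$. The infimum of the attainable $w$ lies between $c\min\{J,\log k\}$ and $C\min\{J,\log k\}$.*

The proof is in EC.2. Since $j$ has order $\log\log(1/\alpha_j)$, part (a) shows that an overhead of order $(\log\log(1/\alpha))^{1+\varepsilon}$ is attainable at all levels, uniformly in $k$, for any fixed $\varepsilon>0$. An overhead of order $\log\log(1/\alpha)$ at all levels is not.

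### 5.3. Consistency

Consider one profile for each $k$. Adapting the definitions of Li et al. (2023), call a procedure *sample optimal and consistent* along this sequence if the following holds. For every $\alpha>0$ there is a constant $c_\alpha$ such that, with $B=c_\alpha k$, its worst-case PCS on $\Omega(\Delta)$ has lower limit at least $1-\alpha$.

**Corollary 2.** *For normal observations with known variance $\sigma^2$, such a procedure exists if and only if $H(1+\mathrm{Ent})=O(k)$. In that case, the RG$^+$ procedure with $w_j=j^2$ is one.*

*Proof.* If such a procedure exists, then $B^*(\Delta,1/8)=O(k)$, and Corollary 1(a) gives the condition. Conversely, the condition gives $B^*(\Delta,\alpha_j)=O(k)$ for each fixed $j$, and Theorem 4(a) applies. ∎

## 6. Concluding Remarks

For normal observations with a known common variance, a rank-based bonus makes the greedy procedure optimal up to a constant factor for every gap profile. In the large-scale, high-confidence limit of Corollary 1(b), it is optimal to first order. The factor $\log k$ associated with fixed-budget procedures is the cost of serving a very wide range of error levels at once.

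Three questions remain. The first is the leading constant when the variances are unequal and unknown. The second is the optimal budget for good selection on each configuration. The third is whether a stopping rule for the RG index gives the constant 2 in the fixed-precision gap-entropy theorem.

---

# E-Companion

## EC.1. Technical Supplements for Sections 3 and 4

### EC.1.1. Proof of Lemma 2

Let $S_n=n\bar Y(n)$. For each $\lambda$, the process $\exp(\lambda S_n-n\lambda^2/2)$ is a nonnegative supermartingale starting at one. Its maximal inequality with $\lambda=x$ gives (a). With $\lambda=y/t$, it gives
$$\Pr\Big\{\max_{n\le t}S_n\ge y\Big\}\le e^{-y^2/(2t)}\qquad(t,y>0).$$

For (b), let $z=2+u$ and $m=\lceil z^2\rceil$. Split $[N,2N]$ into $m$ intervals whose endpoints have ratio $2^{1/m}$. On each interval, the crossing probability is at most
$$\exp(-2^{-1/m}z^2/2)\le\sqrt2\,e^{-z^2/2},$$
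because $2^{-1/m}\ge1-(\log2)/m$. The total is at most
$$\sqrt2\,\big((2+u)^2+1\big)e^{-2u-2}\cdot e^{-u^2/2}.$$
The factor multiplying $e^{-u^2/2}$ decreases in $u$. At $u=2$ it equals $17\sqrt2e^{-6}<1/16$. ∎

### EC.1.2. Proof of Proposition 1

Generate all observation streams in advance. By Lemma 2(a), $Z_i$ is stochastically dominated by an exponential variable with mean $a_i=2h_i/\eta^2$. For $\lambda=1/(2\max_ia_i)$,
$$\mathrm Ee^{\lambda Z_i}\le(1-\lambda a_i)^{-1}\le e^{2\lambda a_i}.$$
The $Z_i$ are independent. Hence, with probability at least $1-\alpha/4$,
$$\sum_iZ_i\le2\sum_ia_i+2\log(4/\alpha)\max_ia_i\le V.$$
Condition on streams outside $\mathcal G$ for which this holds. The function $M$ is now fixed, and (3.1) gives $T\le\bar T\le B$.

For integers $s\ge0$ with $2^s\le B$, define
$$M_s=\min_{n\le2^s}M(n),\qquad y_s=\min\Big\{1,\frac{2^{s+1}(g+M_s)}B\Big\},\qquad u_s=\sqrt{2\log\frac1{\alpha y_s}}\ge2.$$
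We have $M_0=M(1)$. For $s\ge1$, we have $2^{s-1}M_s\le\sum_{2^{s-1}<n\le2^s}M(n)$. Hence $\sum_s2^sM_s\le2T\le2B$.

Let $F$ be the event that $\bar X_1(n)+(2+u_s)/\sqrt n<b$ for some such $s$ and some $2^s\le n<2^{s+1}$. Apply Lemma 2(b) to $\mu_1-\bar X_1(n)$ with $u=u_s+2^{s/2}\xi$. The conditional probability of $F$ is at most
$$\frac\alpha{16}\sum_sy_se^{-2^s\xi^2/2}\le\frac\alpha{16}\Big(4+\frac{2g}B\sum_s2^se^{-2^s\xi^2/2}\Big).\tag{EC.1}$$
The last sum is at most $2B$. If $\xi>0$, it is also at most $2\int_0^\infty e^{-x\xi^2/2}\,dx=4/\xi^2$. Under either hypothesis of the proposition, (EC.1) is at most $\alpha/2$.

Outside $F$, we show by induction that $U_1\ge b$ at every step. If this held at all earlier steps, Lemma 1 applies. Suppose that currently $2^s\le n_1<2^{s+1}$. The number of alternatives outside $\mathcal G$ with size at least $n$ is nonincreasing in $n$, so $R_1\le g+M_s$. Thus $n_1R_1/B\le y_s$, and
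$$U_1\ge\bar X_1(n_1)+(2+u_s)/\sqrt{n_1}\ge b.$$
This completes the induction. Lemma 1 and (3.1) then give the bounds on the final sample sizes. ∎

### EC.1.3. Proof of Theorem 2

Fix a procedure with budget $B$ and $\mathrm{PCS}\ge1-\alpha$ on $\Omega(\Delta)$. We use the standard change-of-measure inequality (Kaufmann et al. 2016, Lemma 1). For mean vectors $\nu,\nu'$ and an event $D$ determined by the run of the procedure,
$$\sum_i\frac{(\nu_i-\nu_i')^2}2\,\mathrm E_\nu n_i\ \ge\ \mathrm{kl}\big(\Pr\nolimits_\nu(D),\Pr\nolimits_{\nu'}(D)\big)\ \ge\ \Pr\nolimits_\nu(D)\log\frac1{\Pr_{\nu'}(D)}-\log2.\tag{EC.2}$$
Here $\mathrm{kl}$ is the Bernoulli relative entropy. By its joint convexity, the inequality remains valid after averaging over auxiliary randomness that has the same law in both models. Note that $\log2\le\ell/3$.

**Step 1: proof of (4.1).** Compare $(0,-\Delta_2,\dots,-\Delta_k)$ with the vector obtained by exchanging its first two entries. Let $D$ be the selection of alternative 1. Then (EC.2) gives $B/(2h)\ge7\ell/8-\log2\ge\ell/2$, so $B\ge h\ell$.

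Next let
$$\nu=(-\Delta_k,-\Delta_2,\dots,-\Delta_k).\tag{EC.3}$$
Raising the mean of any alternative $j\ge2$ to zero gives a vector in $\Omega(\Delta)$. Under $\nu$, all but at most one $j$ are selected with probability at most $1/2$. For these $j$, apply (EC.2) to the event that $j$ is not selected. This gives $\mathrm E_\nu n_j\ge h_j\ell/3$. Thus $3B\ge(H-h)\ell$, and adding $B\ge h\ell$ gives $B\ge H\ell/4$.

Finally, let all means equal $-\Delta_k$. The probability that $j$ is neither sampled nor selected does not change when its mean is raised to zero, so it is at most $\alpha$. Summing over $j$ gives $k-B-1\le k/8$, and hence $B\ge3k/8$.

**Step 2: a random configuration.** Let $\eta=\varepsilon/10$, and set
$$m_0=\big\lceil\eta^{-1}\big(\ell+\log(3/\eta^2)\big)\big\rceil,\qquad m=1+\lceil m_0/\eta\rceil.$$
We construct a *base model* and an index set $\mathcal J$.

If $k\le m+m_0$, the base model is (EC.3) and $\mathcal J=\{2,\dots,k\}$. We call all these indices *fixed*.

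Otherwise, the fixed indices are $j=2,\dots,m$, and alternative $j$ has label $j$. The other $k'=k-m+1$ alternatives receive independent random labels. Each label equals $j$ with probability $(1-\eta)/k'$, for every $j$ with $m+m_0<j\le k$, and equals $\infty$ otherwise. We call these $j$ the *random* indices. Label $j$ gives mean $-\Delta_j$, and label $\infty$ gives mean $-\Delta_k$. Let $\mathcal J$ consist of the fixed and random indices.

In this second case, raise any one mean to zero. The resulting vector lies in $\Omega(\Delta)$ if, for every $j\le k$, at most $j-1$ of the other alternatives have labels at most $j$. Let $Y(t)$ count the random labels that are at most $m+m_0+t$. It suffices that $Y(t)\le m_0+t$ for all $t\ge1$.

The variable $Y(t)$ is binomial with mean at most $(1-\eta)t$. Also $(1-\eta)(e^\eta-1)\le\eta-0.4\eta^2$. Chernoff's bound therefore gives
$$\sum_{t\ge1}\Pr\{Y(t)>m_0+t\}\le e^{-\eta m_0}\sum_{t\ge1}e^{-0.4\eta^2t}\le\alpha.$$
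Hence a raised alternative, chosen independently of the labels, fails to be selected with probability at most $2\alpha$. The same bound holds for the fixed indices in the first case.

**Step 3: accounting for the budget.** For a fixed index $j$, let $t_j$ be the expected sample size of alternative $j$ in the base model, and let $s_j$ be its selection probability.

For the random indices, choose $I$ uniformly among the $k'$ randomly labeled alternatives, independently of everything else. Let $\Pr_j$ be the base model conditioned on $I$ having label $j$. Let $\Pr_0$ be the model in which the mean of $I$ is raised to zero. These models differ only in the mean of $I$. Write $\tau=n_I$ and $D=\{I\text{ is not selected}\}$. Set $t_j=\mathrm E_j\tau$ and $s_j=1-\Pr_j(D)$.

At most $B$ observations are taken and one alternative is selected, so
$$(1-\eta)\sum_{j\in\mathcal J}t_j\le B,\qquad(1-\eta)\sum_{j\in\mathcal J}s_j\le1.\tag{EC.4}$$
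Let $\mathcal J'=\{j\in\mathcal J:s_j\le\eta\}$. It omits at most $2/\eta$ elements of $\mathcal J$. Since $h_j$ is nonincreasing, the indices outside $\mathcal J$ contribute at most $m_0H/(m-1)\le\eta H$ to $H$. Therefore
$$H':=\sum_{j\in\mathcal J'}h_j\ge(1-\eta)H-2h/\eta.\tag{EC.5}$$

**Step 4: the cost of one gap.** Put $x_j=t_j/h_j$ and $\kappa=1-2\alpha-3\eta>0$. For a fixed index in $\mathcal J'$, inequality (EC.2) gives
$$x_j/2\ge(1-\eta)\log\frac1{2\alpha}-\log2\ge\kappa\ell-2\log2.\tag{EC.6}$$

Now let $j\in\mathcal J'$ be a random index. The event $D\cap\{\tau\le\eta^2h_j\}$ depends on the stream of $I$ only through its first $\lfloor\eta^2h_j\rfloor$ entries. By Pinsker's inequality, its probability under $\Pr_j$ is at most $\Pr_0(D)+\eta/2\le2\alpha+\eta/2$. By Markov's inequality, $\Pr_j\{\tau>t_j/\eta\}\le\eta$. Hence the event
$$A_j=D\cap\{\eta^2h_j<\tau\le t_j/\eta\}$$
satisfies $\Pr_j(A_j)\ge\kappa$.

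For each integer $r$, define
$$q_r=\mathrm E_0\Big[\frac{\eta^24^r}\tau\,;\ D\cap\{\tau>\eta^24^r\}\Big].$$
Summing a geometric series gives $\sum_rq_r\le\frac43\Pr_0(D)\le3\alpha$. On $A_j$, we have $\tau>\eta^24^{r(j)}$ and $\eta^24^{r(j)}/\tau\ge\eta^3/(4x_j)$. Thus
$$\Pr\nolimits_0(A_j)\le4x_jq_{r(j)}/\eta^3.$$
Apply (EC.2) to $A_j$, and use $\log(4x_j/\eta^3)\le\eta x_j/2+\log(8/\eta^4)$. We obtain
$$(1+\eta)\,x_j/2\ge\kappa\log\frac1{q_{r(j)}}-\log\frac{16}{\eta^4}.\tag{EC.7}$$

**Step 5: summation.** Let $\mathcal J''$ be the set of random indices in $\mathcal J'$. If there are no random indices, set $q_r=0$. At most $N=m+m_0+2/\eta\le C_\eta\ell$ indices in $\{2,\dots,k\}$ lie outside $\mathcal J''$.

Define $q'_r=q_r/(6\alpha)$, increased by $1/(2N)$ if $r$ is the scale of an index outside $\mathcal J''$. Then $\sum_rq'_r\le1$. By (2.1),
$$\sum_{j\in\mathcal J''}h_j\log\frac1{q_{r(j)}}\ge H\cdot\mathrm{Ent}+\ell\sum_{j\in\mathcal J''}h_j-H\log(12N).$$
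Multiply (EC.6) and (EC.7) by $h_j$, sum over $\mathcal J'$, and use (EC.4):
$$\frac{1+\eta}{1-\eta}\cdot\frac B2\ge\kappa\,(H'\ell+H\cdot\mathrm{Ent})-H(C_\eta+\log N).$$
Finally, use (EC.5) and $\log N\le\eta\ell+C_\eta$. This gives
$$B\ge2(1-2\alpha-7\eta)K-C_\eta(H+h\ell),$$
which implies (4.2). ∎

### EC.1.4. Proof of Theorem 3

Let $\mathcal G$ be the set of good alternatives. We may assume that some alternative is not good. Put $\xi=\delta/2$, $b=\mu_1-\xi$ and $\gamma_i=\mu_1-\mu_i$. For $i\notin\mathcal G$, we have $\mu_i\le b-\gamma_i/2$.

We first bound the late observations outside $\mathcal G$. Let $n_0\ge512\ell/\delta^2$ be an integer, and suppose that $k+32H_\delta\le B$. Let $A$ be the event that $U_1\ge b$ at every step.

On $A$, suppose that $i\notin\mathcal G$ is sampled at size $n\ge n_0$. Then either $\bar X_i(n)\ge\mu_i+\gamma_i/4$, or its bonus is at least $\delta/4$. Since $\sqrt n\,\delta/8\ge2$, the latter implies
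$$R_i\le\frac B{\alpha n}e^{-n\delta^2/128}.$$
As in Lemma 1, the right side bounds the number of times this can happen at size $n$. Using $\sum_{n\ge n_0}e^{-an}\le(1+1/a)e^{-an_0}$, we get
$$\mathrm E\Big[\sum_{i\notin\mathcal G}(n_i-n_0)^+;A\Big]\le(k+32H_\delta)e^{-n_0\delta^2/32}+\frac{2B}\alpha e^{-n_0\delta^2/128}\le\frac{3B}\alpha e^{-n_0\delta^2/128}.$$
The weights in Step 3′ sum to at least $B/2$. Therefore
$$\Pr\{A,\ n^*\ge n_0,\ \text{the selection is not good}\}\le\frac6\alpha e^{-n_0\delta^2/128}.\tag{EC.8}$$

*Part (a).* Apply Proposition 1 with the gaps $\gamma_i/2$ and $\eta=1/20$. For $p$, use the vector defining $\mathrm{Ent}_\delta$, shifted by one scale. Then $\bar T\le k+CK_\delta+B/10$.

Take $n_0=\lceil512\ell/\delta^2\rceil$, and note that $g/\delta^2\le H_\delta$. If the constant in the theorem is large enough, then
$$\bar T\le B/4,\qquad gn_0\le B/4,\qquad B\xi^2\ge2g,\qquad k+32H_\delta\le B.$$
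With probability at least $1-3\alpha/4$, the event $A$ occurs and $\sum_i\min\{n_i,n_0\}\le gn_0+\bar T\le B/2$. In that case $n^*\ge n_0$. The bound (EC.8) is at most $6\alpha^3\le\alpha/4$, which proves the first claim.

For the second claim, let $r_0=\lfloor\log_4\delta^{-2}\rfloor$. Apply (2.1) with $q_r=2^{r-r_0-1}$ for $r\le r_0$. Each term on its right side is at most $C/\delta^2$, so $K_\delta\le Ck\ell/\delta^2$.

*Part (b).* Take $n_0=\lfloor B/(2k)\rfloor\ge B/(4k)$. Then $n^*\ge n_0$ always. Consider any $\delta$ with $n_0\ge512\ell/\delta^2$. Since $H_\delta\le k/\delta^2$, we have $k+32H_\delta\le B$, so (EC.8) applies.

Because $R_1\le k$, the first bound in (EC.1) holds with $y_s=\min\{1,2^{s+1}k/B\}$. It gives $\Pr(A^c)\le k/(B\delta^2)$. Together with (EC.8), this shows that the selected gap is at least $\delta$ with probability at most $Ck/(B\delta^2)$.

For all remaining $\delta$, the same bound holds trivially if $C$ is large. Integrating $\min\{1,Ck/(B\delta^2)\}$ over $\delta>0$ completes the proof. ∎

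## EC.2. Technical Supplements for Section 5

### EC.2.1. Upper Bounds in Theorem 4

Suppose that $B\ge Cw_jB^*(\Delta,\alpha_j)$ with $C$ large. By Corollary 1(a), run $j$ takes place and returns the best with probability at least $1-\alpha_j/2$.

The best must then survive at most $j$ comparisons, each with at least $B_j$ observations per alternative. It loses any one of them with probability at most $e^{-B_j/(4h)}$. Since $B^*(\Delta,\alpha_j)\ge2^jh$, this is at most $\alpha_j/(2j)$. This proves the upper bound in (a).

Taking $w_j=J$ for $j\le J$ and $w_j=\infty$ afterwards gives overhead $CJ$ in (b). It remains to obtain overhead $CL$ at all levels, where $L=\lceil\log_2k\rceil$. Divide the budget into three equal parts, used for:

1. the procedure just described, with $J=L+2$;
2. sequential halving (Karnin et al. 2013);
3. a comparison of the two resulting selections, with new observations.

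Suppose that $B\ge CLB^*(\Delta,\alpha_j)$. If the best reaches the final comparison, it loses with probability at most $\alpha_j/2$.

If $j\le L+1$, the first part returns the best with probability at least $1-\alpha_{j+1}\ge1-\alpha_j/2$. Here we use $B^*(\Delta,\alpha_{j+1})\le CB^*(\Delta,\alpha_j)$.

For $j>L+1$, we use the second part. In a round with $m$ survivors, sequential halving takes $\lfloor B/(3mL)\rfloor\ge B/(6mL)$ new observations from each and keeps the top $\lceil m/2\rceil$. If the best is dropped, at least $m/2$ inferior alternatives match or beat it. One of them has $h_i\le2H/m$. A union bound over alternatives and rounds gives an error probability of at most
$$Lk\exp\Big(-\frac B{48LH}\Big).$$
This is at most $\alpha_j/2$, because $B^*(\Delta,\alpha_j)\ge2^jH/4$ and $Lk\le e^{2^j}$. ∎

### EC.2.2. Lower Bounds in Theorem 4

Fix $k$ and a procedure with overhead $(w_j)$. Let $\nu_i=-i/k$ for $i=1,\dots,k$. Let $\nu^{(i)}$ be obtained by changing the $i$th mean to $i/k$. Its profile $\Delta^{(i)}$ consists of the gaps $(i+i')/k$ with $i'\ne i$.

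For this profile, $H\le k^2\sum_{u>i}u^{-2}\le k^2/i$. Apply (2.1) with $q_r=2^{r-r_0-1}$ for $r\le r_0=\lfloor\log_4(k/i)^2\rfloor$. This gives
$$H\cdot\mathrm{Ent}\le Ck^2\sum_{u>i}\frac{1+\log(u/i)}{u^2}\le\frac{Ck^2}i.$$
By Corollary 1(a), there is an absolute integer constant $C_1$ such that
$$B^*(\Delta^{(i)},\alpha_j)\le C_12^jk^2/i.$$

Run the procedure with $B=C_1k^2$, and put $i_j=\lceil2^jw_j\rceil$. For $i\ge i_j$, its error probability under $\nu^{(i)}$ is at most $\alpha_j$.

Under $\nu$, all but at most one alternative are selected with probability at most $1/2$. For each such $i$ and each $j$ with $i_j\le i$, inequality (EC.2) gives
$$\frac{2i^2}{k^2}\,\mathrm E_\nu n_i\ge2^{j-1}-\log2\ge2^{j-2}.$$
A sum of distinct powers of two is at most twice its largest term. Hence
$$\mathrm E_\nu n_i\ge\frac{k^2}{16\,i^2}\sum_{j:\,i_j\le i}2^j.$$

Now sum over these $i$. If $2^{j+2}w_j\le k$, then $2i_j\le k$. The range $i_j\le i\le2i_j$ then contains at least $i_j$ of these indices, and their sum of $i^{-2}$ is at least $1/(4i_j)\ge1/(2^{j+3}w_j)$. It follows that
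$$\sum_{j:\ 2^{j+2}w_j\le k}\frac1{w_j}\le128\,C_1.\tag{EC.9}$$
Letting $k\to\infty$ proves the converse in (a).

For (b), let $w_j=w$ for $j\le J$. If $w\ge\sqrt k$, then $w\ge c\log k$. Otherwise (EC.9) gives
$$128\,C_1w\ge\min\{J,\tfrac12\log_2k-3\}-1.$$
Together with $w\ge1$, this yields $w\ge c\min\{J,\log k\}$. ∎
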